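\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mis}{\lVert M_\phi[x]-M_\phi[y]\rVert_{\mathrm F}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{The cost of silent gaps in phase retrieval of bandlimited signals from discrete Gabor measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

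\begin{document}
\maketitle

\begin{abstract}
\noindent
The semi-global stability estimate of Alaifari and Wellershoff propagates phase across a stretch of small entries of a signal in $\mathbb C^L$ only if the window spans that stretch. We determine what it costs to go $s$ samples further when the signal is $B$-bandlimited and $4B<L$.

Consider signals which are bounded by one and whose runs of entries below $\delta$ exceed the reach of the window by at most $s$. Put $\tau=2\pi Bs/L$ and define $\Psi$ by $\frac2\pi\int_\tau^\Psi\arccos(\tau/u)\dd u=\log\delta^{-2}$. Under the usual lower bound on the ambiguity function of the window, we prove a Lipschitz estimate in which $\e^{\Psi}$ replaces $\delta^{-2}$. For small $\delta$ and large $B$, we construct examples which attain this exponent, up to an explicit dimension-free error, for every window of the given length. For signals with several islands, we prove H\"older estimates with the optimal exponential rate in $s$. If $B\geq\log^3L$, the window is short and well-conditioned and $\delta$ ranges over inverse powers of $L$, then semi-global Lipschitz constants remain polynomial precisely when $s=\mathcal O((L/B)\log L)$.
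\end{abstract}

\textbf{Keywords} Phase retrieval, Gabor frames, Bandlimited signals, Lower bounds

\vspace{5pt}
\textbf{Mathematics Subject Classification} 42C15, 94A12, 30D15, 31A05

\section{Introduction}

In Gabor phase retrieval, one seeks to recover a signal $x\in\mathbb C^L$ from its spectrogram, as in ptychography and audio processing. Phase retrieval can be exponentially ill-conditioned in the dimension \cite{CCD}, and the typical cause is that the measurements split into pieces which barely interact \cite{GR}. The \emph{semi-global} point of view \cite{ADGY} responds by giving each piece its own phase factor.

Alaifari and Wellershoff \cite{AW} carried this idea over to $B$-bandlimited signals in $\mathbb C^L$. They assume that the ambiguity function of the window is at least $1/c$ in modulus at the lags $0,\dots,\Delta+1$ and the frequencies $-2B,\dots,2B$. They then cut the signal into \emph{islands} wherever it stays below $\delta$ for more than $\Delta$ samples. For a single island, their Lipschitz constant is of order
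\begin{equation}\label{eq:AW}
c\,\sqrt{\frac{L}{\Delta+2}}\;\frac{\lVert x\rVert_2}{\delta^2}.
\end{equation}

A simple example explains why the cut is placed at $\Delta$. If the window has length $\Delta+2$ and the supports of $u$ and $v$ are separated by $\Delta+1$ zeroes on both sides, then $u+v$ and $u-v$ have the same spectrogram. However, such $u,v\neq0$ cannot both be $B$-bandlimited when $4B<L$, since each of them would occupy more than half of the indices. Bandlimited signals thus leak information through gaps which the window cannot span. This raises two questions about \eqref{eq:AW}. Is the constant sharp? And what happens to it if we keep the window but only cut at gaps longer than $\Delta+s$?

The closest earlier results that we know of are the following.
\begin{enumerate}
\item[i.] Lower bounds proportional to $\delta^{-1}$ are given in \cite{IMP} and in \cite[Example 3.9]{AW}. Polynomial growth in the dimension is obtained in \cite{IMP} and, by means of a slowly rotating phase, in \cite{CDDL}. These bounds do not concern gaps longer than the window.
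\item[ii.] Without a bandlimit, two gaps which the window cannot span destroy uniqueness; see \cite{Bar} and \cite[Theorem 2.4]{Bar2}. For bandlimited functions on the line, uniqueness holds without any condition on gaps under mild assumptions on the window \cite{AW2}. That result is qualitative.
\item[iii.] Explicit error bounds for recovering a polynomial from a related family of local measurements are proven in \cite{BH}. They need no condition on gaps but grow faster than exponentially in the degree.
\item[iv.] Stability for signals which are large at points of bounded spacing is proven in \cite{GL} for Gaussian shift-invariant spaces. There, the window is Gaussian and sees every lag directly.
\end{enumerate}

In our setting, the lags which cross a gap may be absent from the data and have to be extrapolated. We find the exact exponential cost of doing so. Let $\tau=2\pi Bs/L$ and $\mu=\log\delta^{-2}$, and define $\Psi=\Psi(\tau,\mu)\geq\tau$ by
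\begin{equation}\label{eq:Psi}
\frac2\pi\int_\tau^{\Psi}\arccos\frac{\tau}{u}\dd u=\mu .
\end{equation}
Suppose, for simplicity, that $\Delta$ and $L/B>4$ are fixed and that the window has norm one, length $\Delta+2$ and $c=\mathcal O(\sqrt L)$. On signals which are bounded by one and have no gap longer than $\Delta+s$, the best Lipschitz constant is then
\[
L^{3/2}\,\e^{(1+o(1))\Psi(\tau,\mu)},\qquad\mbox{as }\tau+\mu\to\infty,
\]
provided that $\delta\leq(s+2)^{-C}$ and $B\geq C(\tau+\mu)^2$ for a large constant $C$. As $\Psi(0,\mu)=\mu$, the factor $\delta^{-2}$ in \eqref{eq:AW} has the right exponent. As $\Psi(\tau,0)=\tau$, every further sample in a long gap costs a factor $\e^{2\pi B/L}$, to leading order. In between, $\Psi>\tau+\mu$: a low threshold and a long gap together cost more than the product of their separate costs.

The upper bound rests on a quadratic recursion for the determinants $x(\ell)y(k)-x(k)y(\ell)$. It is an instance of the Pl\"ucker relation and is known in integrable systems as the T-system \cite{KNS}. We combine it with a comparison argument in the distance between two points, in the spirit of the modulus of continuity method \cite{KNV}. The examples arise from the same comparison function by a standard atomisation of its Riesz measure (cf.~\cite{LS}), together with the rotating phase of \cite{CDDL}.

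\paragraph{Outline} Section \ref{sec:pre} fixes the notation. Section \ref{sec:upper} contains the stability estimates and section \ref{sec:lower} shows how far they can be improved. The proofs are collected in section \ref{sec:proofs}. Two lemmas from potential theory are proven in the appendix.

\section{Prerequisites}\label{sec:pre}

Indices are taken modulo $L$ and $\mathcal F$ denotes the unitary discrete Fourier transform. With the normalisations of \cite{AW}, the Gabor transform, the measurements and the ambiguity function are
\[
\mathcal V_\phi[x](m,n):=\frac1{\sqrt L}\sum_{\ell=0}^{L-1}x(\ell)\overline{\phi(\ell-m)}\e^{-2\pi\ii\ell n/L},\qquad
M_\phi[x]:=\lvert\mathcal V_\phi[x]\rvert^2,\qquad \mathcal A[x]:=\mathcal V_x[x].
\]
A signal is \emph{$B$-bandlimited} if its Fourier transform is supported in $\{-B,\dots,B\}$. We identify it with the entire function $x(z)=L^{-1/2}\sum_{\lvert j\rvert\leq B}\mathcal F[x](j)\e^{2\pi\ii jz/L}$.

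We let $\Delta,s\in\mathbb N_0$ and $\delta\in(0,1]$, and abbreviate
\[
D:=\Delta+1,\qquad G:=D+s,\qquad\sigma:=\frac{2\pi B}{L},\qquad\tau:=\sigma s,\qquad\mu:=\log\delta^{-2}.
\]
We always assume that $2G<L$. Except in theorem \ref{thm:band}, we also assume that $1\leq B<L/4$, so that $\sigma<\pi/2$. The letter $C$ denotes positive absolute constants which may change from one occurrence to the next.

\begin{definition}
A window $\phi\in\mathbb C^L$ is \emph{$c$-admissible} if $\lvert\mathcal A[\phi](m,n)\rvert\geq1/c$, for $0\leq m\leq\Delta+1$ and $\lvert n\rvert\leq2B$. It is \emph{short} if $\lVert\phi\rVert_2=1$ and its support is contained in $\Delta+2$ consecutive indices.
\end{definition}

Admissibility is the hypothesis of \cite[Theorem 3.11]{AW}. Our upper bounds hold for all admissible windows and our lower bounds for all short windows.

\begin{example}\label{ex:window}
Let $\phi$ be the normalisation of $(D+1,1,\dots,1,0,\dots,0)$, where the entry $1$ occurs $D$ times. Before normalisation, the largest term in the sum defining $\sqrt L\mathcal A[\phi](m,n)$ exceeds all others combined by at least two, for $0\leq m\leq D$. Hence, $\phi$ is short and $c$-admissible with $c=(\Delta+2)^2\sqrt L$.
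\end{example}

\begin{definition}
Let $V_\delta:=\{\ell:\lvert x(\ell)\rvert\geq\delta\}$. A \emph{$\delta$-gap} of $x$ is a set of consecutive indices outside of $V_\delta$, and its \emph{length} is its cardinality. The \emph{islands} $S_1,\dots,S_K$ of $x$ are the connected components of the graph on $V_\delta$ which joins indices of cyclic distance at most $\Delta+s+1$. We write
\[
d_{s,\delta}(x,y):=\Big(\sum_{k=1}^K\min_{\alpha\in\mathbb R}\lVert x-\e^{\ii\alpha}y\rVert_{\ell^2(S_k)}^2\Big)^{1/2}.
\]
\end{definition}

This graph is the essential support graph of \cite{AW} with time separation parameter $\Delta+s$. (There, the zeroes of $y$ are deleted from it. Our estimates do not need this, and in our examples such zeroes can be removed by an arbitrarily small perturbation.)

Given two $B$-bandlimited signals $x$ and $y$, we set
\[
X(\ell,k):=x(\ell)\overline{x(k)}-y(\ell)\overline{y(k)},\qquad W(z,w):=x(z)y(w)-x(w)y(z),
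\]
as well as $n_k:=\big(\sum_{\ell=0}^{L-1}\lvert W(\ell,\ell+k)\rvert^2\big)^{1/2}$. The ambiguity function relation \cite[Lemma 2.2]{AW} states that $\mathcal F[M_\phi[x]](m,n)=\mathcal A[x](-n,m)\overline{\mathcal A[\phi](-n,m)}$. By Plancherel's theorem, it gives
\begin{equation}\label{eq:planch}
\mis^2=\sum_{m,n=0}^{L-1}\lvert\mathcal A[\phi](m,n)\rvert^2\,\big\lvert\mathcal F[X(\cdot,\cdot-m)](n)\big\rvert^2.
\end{equation}

\begin{lemma}\label{lem:data}
For all indices $\ell$ and $k$,
\begin{equation}\label{eq:det}
\lvert W(\ell,k)\rvert^2\leq\lvert X(\ell,k)\rvert^2+\tfrac12X(\ell,\ell)^2+\tfrac12X(k,k)^2.
\end{equation}
If $\phi$ is $c$-admissible and $\eps\geq c\mis$, then
\begin{equation}\label{eq:rows}
\sum_{m=0}^D\sum_{\ell=0}^{L-1}\lvert X(\ell,\ell+m)\rvert^2\leq\eps^2\qquad\mbox{and}\qquad n_1,\dots,n_D\leq\eps.
\end{equation}
\end{lemma}
\begin{proof}
Expanding both sides shows that $\lvert W(\ell,k)\rvert^2=\lvert X(\ell,k)\rvert^2-X(\ell,\ell)X(k,k)$, which implies \eqref{eq:det}. As $X(\cdot,\cdot-m)$ is $2B$-bandlimited, the first part of \eqref{eq:rows} follows from \eqref{eq:planch}. The second part follows by summing \eqref{eq:det}.
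\end{proof}

Both our upper and our lower bounds are governed by the profile
\[
h_A(\xi):=\frac2\pi\int_0^\xi\arcosh\max\Big\{1,\frac{A}{\lvert u\rvert}\Big\}\dd u,\qquad A\geq0,\ \xi\in\mathbb R.
\]
It is odd, non-decreasing and concave on $[0,\infty)$, and $h_{tA}(t\xi)=th_A(\xi)$, for $t>0$. It equals $\frac2\pi\big(\xi\arcosh\frac A\xi+A\arcsin\frac\xi A\big)$ on $(0,A]$ and $A$ on $[A,\infty)$. In particular, $h_A(\xi)\geq\min\{\xi,A\}$, for $\xi\geq0$.

\begin{lemma}\label{lem:Psi}
Let $A,\tau,\mu,\nu\geq0$ and $\theta\in(0,1)$.
\begin{enumerate}
\item[i.] If $A-h_A(\tau)\leq\mu$, then $A\leq\Psi(\tau,\mu)$. If $A=\Psi(\tau,\mu)$, then $A-h_A(\tau)=\mu$.
\item[ii.] We have $\Psi(\tau,\mu)\geq\tau+\mu$ and $\Psi(\tau,\mu+\nu)\leq\Psi(\tau,\mu)+C(\nu+\tau^{1/3}\nu^{2/3})$.
\item[iii.] We have $h_A(\tau)\leq\theta A+\frac{2\tau}\pi\log\cot\frac{\pi\theta}4$, with equality for $A=\tau/\sin\frac{\pi\theta}2$.
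\end{enumerate}
\end{lemma}
\begin{proof}
The case $\tau=0$ is clear. For $\tau>0$, we have $\partial_Ah_A(\tau)=\frac2\pi\arcsin\min\{1,\tau/A\}$. Thus, $A-h_A(\tau)=\frac2\pi\int_\tau^A\arccos(\tau/u)\dd u$, for $A\geq\tau$. This proves item i.\ and the first part of item ii. Moreover, $A\mapsto h_A(\tau)$ is concave, and item iii.\ describes its tangents.

The function $\Psi(\tau,\cdot)$ is concave as the inverse of an increasing convex function. So the increment in item ii.\ is at most $t:=\Psi(\tau,\nu)-\tau$. From $\arccos v\geq\sqrt{1-v}$, we obtain $\nu\geq\frac4{3\pi}t^{3/2}(\tau+t)^{-1/2}$, which gives the claimed bound on $t$.
\end{proof}

\section{Stability estimates across long gaps}\label{sec:upper}

\subsection{A single island}

The measurements control $n_k$ for $k\leq D$. Our main tool extrapolates this control to larger lags. It involves no window and no lower bound on the signals.

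\begin{proposition}[Extrapolation]\label{prop:extra}
Let $x,y$ be $B$-bandlimited, $\eps>0$ and $A\geq0$. Suppose that $n_1,n_D\leq\eps$ and that $n_{D+k}\leq(k+1)\e^A\eps$, for all $k\in\mathbb N_0$. Then,
\[
n_{D+k}\leq5(k+1)\,\e^{h_A(\sigma k)}\eps,\qquad\mbox{for all }k\in\mathbb N_0.
\]
\end{proposition}

Let $\mathcal C_\phi(s,\delta)\in[0,\infty]$ be the smallest constant such that
\[
\min_{\alpha\in\mathbb R}\lVert x-\e^{\ii\alpha}y\rVert_2\leq\mathcal C_\phi(s,\delta)\,\mis
\]
whenever $x,y$ are $B$-bandlimited, $\lVert x\rVert_\infty\leq1$ and $x$ has no $\delta$-gap longer than $\Delta+s$. Note that the error is measured on all indices, including those in the gaps. Our error terms are
\[
\Lambda:=\log(\Delta+s+\mu+3)\qquad\mbox{and}\qquad R:=\Lambda+\tau^{1/3}\Lambda^{2/3}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that the following holds.
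\begin{enumerate}
\item[i.] If $\phi$ is $c$-admissible, then
\[
\mathcal C_\phi(s,\delta)\leq cL\exp\big(\Psi(\tau,\mu)+CR\big).
\]
\item[ii.] If $\phi$ is short, $4(\Delta+1)\leq L$, $\mu\geq C\Lambda$ and $B\geq C(\tau+\mu)^2$, then
\[
\mathcal C_\phi(s,\delta)\geq B\sqrt L\exp\big(\Psi(\tau,\mu)-CR\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For the window of example \ref{ex:window} and bounded $L/B$, the assumptions of item ii.\ yield
\[
\mathcal C_\phi(s,\delta)=L^{3/2}\exp\big(\Psi(\tau,\mu)+\mathcal O(R)\big).
\]
The length of the window enters the main term only through the excess $s$. The two extreme regimes of \eqref{eq:Psi} are
\begin{align*}
\Psi(\tau,\mu)&=\tau+\big((9\pi^2/32)^{1/3}+o(1)\big)\,\tau^{1/3}\mu^{2/3},&&\mbox{as }\mu/\tau\to0,\\
\Psi(\tau,\mu)&=\mu+\big(2/\pi+o(1)\big)\,\tau\log(\mu/\tau),&&\mbox{as }\mu/\tau\to\infty.
\end{align*}
\end{remark}

\subsection{Multiple islands}

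Next, we allow $x$ to have longer gaps as well and give each island its own phase.

\begin{theorem}[Semi-global stability]\label{thm:semi}
Let $\phi$ be $c$-admissible and let $x,y$ be $B$-bandlimited with $\lVert x\rVert_\infty\leq1$. Put
\[
\eps:=c\mis,\qquad\Gamma:=(s+1)^{3/2}\sqrt{\frac{L}{\Delta+s+2}}\;\frac{\lVert x\rVert_{\ell^2(V_\delta)}}{\delta^2}.
\]
Then, for every $\theta\in(0,1)$,
\begin{equation}\label{eq:holder}
d_{s,\delta}(x,y)\leq10\,\Gamma\Big(\cot\frac{\pi\theta}4\Big)^{4Bs/L}\eps^{1-\theta}\big(\eps+2\lVert y\rVert_2\big)^\theta.
\end{equation}
In addition,
\begin{equation}\label{eq:lip}
d_{s,\delta}(x,y)\leq C\,\Gamma\,\e^{C(\tau+\mu)}\,\eps.
\end{equation}
\end{theorem}

For $s=0$, we recover the constant \eqref{eq:AW} by letting $\theta\to0$ in \eqref{eq:holder}. We will see that the base $\cot(\pi\theta/4)$ is optimal for every $\theta$. In contrast, the exponent in \eqref{eq:lip} is only of the right order: we do not know whether $\Psi$ remains the exact Lipschitz exponent when longer gaps are present.

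\section{Lower bounds}\label{sec:lower}

Item ii.\ of theorem \ref{thm:main} and the two corollaries below come from one family of examples.

\begin{proposition}[Extremal signals]\label{prop:example}
There is an absolute constant $C_1$ with the following property. Let $4D\leq L$, $A\geq\max\{1,\tau\}$ and $3A^2\leq B$. Put $\rho:=\log(A+\Delta+2)$ and suppose that
\[
\mu\geq A-h_A(\tau)+C_1\rho.
\]
Then, there are $B$-bandlimited signals with $\lvert y\rvert\leq x\leq1$ such that $x$ has no $\delta$-gap longer than $\Delta+s$ and, for every short window $\phi$,
\[
\min_{\alpha\in\mathbb R}\lVert x-\e^{\ii\alpha}y\rVert_{\ell^2(V_\delta)}\geq\sqrt L\,\e^{-C_1\rho},\qquad\mis\leq\frac{\e^{-A+C_1\rho}}{B}.
\]
\end{proposition}

\begin{remark}
Take $s=0$, fix $\Delta$ and $L/B$, and use the window of example \ref{ex:window}. Then, \eqref{eq:AW} is $\mathcal O(L^{3/2}\delta^{-2})$. For small $\delta$ and $B\geq3\mu^2$, the proposition attains this bound up to a power of $\log(1/\delta)$. So the exponents of $L$ and $\delta$ in the main theorem of \cite{AW} are simultaneously sharp.
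\end{remark}

\begin{corollary}[Optimality of the base]\label{cor:base}
Fix $\theta\in(0,1)$, $\Delta$ and the ratio $B/L$. Inequality \eqref{eq:holder} becomes false if $\cot(\pi\theta/4)$ is replaced by a smaller positive number, even if its right-hand side is multiplied by a fixed polynomial in $L$.
\end{corollary}

\begin{corollary}[The critical gap length]\label{cor:critical}
Let $L\to\infty$ and let $B,\Delta,s,\phi$ depend on $L$. Assume that $B\geq\log^3L$, that $4(\Delta+1)\leq L$, and that $\phi$ is short and $c$-admissible with $c=L^{\mathcal O(1)}$. Then, the following are equivalent.
\begin{enumerate}
\item[i.] We have $s=\mathcal O\big(\frac LB\log L\big)$.
\item[ii.] For every $\beta>0$, there is a $\beta'>0$ such that $d_{s,L^{-\beta}}(x,y)\leq L^{\beta'}\mis$ holds for all large $L$ and all $B$-bandlimited $x,y$ with $\lVert x\rVert_\infty\leq1$.
\end{enumerate}
\end{corollary}

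Finally, the assumption $4B<L$ cannot be relaxed by more than twice the length of the window. Beyond that point, a single additional sample in the gaps can destroy uniqueness. The threshold for uniqueness is exactly as follows.

\begin{theorem}[The critical bandwidth]\label{thm:band}
Let $1\leq B<L/2$ and let $\phi$ be short and $c$-admissible, for some $c>0$. Then, $M_\phi$ is injective up to global phase on the $B$-bandlimited signals if and only if
\[
4B<L+2\Delta+2.
\]
If this inequality fails, then there is an ambiguous signal whose zeroes form two runs of length $\Delta+1$.
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of proposition \ref{prop:extra}]
The case $A=0$ is trivial, so let $A>0$. By scaling $y$, we may assume that $\eps=1$. Set
\[
T_j(z):=W\Big(z-\frac j2,z+\frac j2\Big),\qquad N_j(\eta):=\Big(\int_0^L\Big\lvert T_j\Big(\xi+\frac{\ii\eta}2\Big)\Big\rvert^2\dd\xi\Big)^{1/2}.
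\]
Each $T_j$ is an $L$-periodic trigonometric polynomial of degree at most $2B$. As $4B<L$, the integral of $\lvert T_j\rvert^2$ over a period equals its sum over any $L$ real points of spacing one. Together with Parseval's identity, this gives
\begin{equation}\label{eq:growth}
N_j(0)=n_j,\qquad N_j(\eta)\leq n_j\e^{\sigma\lvert\eta\rvert}.
\end{equation}
The Pl\"ucker relation $W(z_1,z_3)W(z_2,z_4)=W(z_1,z_4)W(z_2,z_3)+W(z_1,z_2)W(z_3,z_4)$, applied to the points $z-\frac{j+1}2$, $z-\frac{j-1}2$, $z+\frac{j-1}2$, $z+\frac{j+1}2$, reads
\begin{equation}\label{eq:T}
T_j\big(z-\tfrac12\big)T_j\big(z+\tfrac12\big)=T_{j+1}(z)T_{j-1}(z)+T_1\big(z-\tfrac j2\big)T_1\big(z+\tfrac j2\big).
\end{equation}

By lemma \ref{lem:comparison}, there is a continuous function $H$ on $\{\re\zeta\geq0\}$ which is harmonic on $\{\re\zeta>0\}\setminus[A,\infty)$, equals $h_A$ on $[0,\infty)$ and satisfies $H(\zeta)\geq\lvert\im\zeta\rvert$. Define
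\[
m_k:=\sup_{\eta\in\mathbb R}N_{D+k}(\eta)\,\e^{-H(\sigma(k+\ii\eta))},\qquad k\in\mathbb N_0.
\]
By \eqref{eq:growth}, we have $m_k\leq n_{D+k}$. So $m_0\leq1$, and $(m_k)$ is bounded because $(n_j)$ is periodic. We claim that
\begin{equation}\label{eq:rec}
m_k^2\leq\max\big\{m_{k+1}m_{k-1}+1,\ \e^{2\sigma}(k+1)^2\big\},\qquad k\geq1.
\end{equation}

To see this, fix $k\geq1$ and put $j:=D+k$. On the strip $\lvert\re w\rvert\leq1$, consider
\[
I(w):=\int_0^L\Big\lvert T_j\Big(\xi+\frac w2\Big)T_j\Big(\xi-\frac{\overline w}2\Big)\Big\rvert\dd\xi,\qquad
\mathcal H(w):=H\big(\sigma(k+w)\big)+H\big(\sigma(k-\overline w)\big).
\]
The function $\log I$ is subharmonic (or identically $-\infty$) because $I$ is the norm of the $L^1(0,L)$-valued entire function $w\mapsto T_j(\cdot+w/2)\overline{T_j(\cdot-\overline w/2)}$. The function $\mathcal H$ is harmonic inside the strip, except on
\[
\Sigma:=\{w\in[-1,1]:\sigma(k+\lvert w\rvert)\geq A\}.
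\]
By the Cauchy--Schwarz inequality, $I(w)\leq N_j(\im w)^2$, with equality on the imaginary axis. In particular, the continuous function $I\e^{-\mathcal H}$ is bounded on the strip. We estimate it on the two boundary lines and on $\Sigma$.

For $w=\pm1+\ii\eta$, equation \eqref{eq:T}, the Cauchy--Schwarz inequality and $N_1(\eta)\leq\e^{\sigma\lvert\eta\rvert}$ give
\[
I(w)\leq N_{j+1}(\eta)N_{j-1}(\eta)+N_1(\eta)^2\leq(m_{k+1}m_{k-1}+1)\,\e^{\mathcal H(w)}.
\]
For $w\in\Sigma$, we have $\mathcal H(w)=A+h_A(\sigma(k-\lvert w\rvert))\geq2A-2\sigma$. Hence,
\[
I(w)\leq n_j^2\leq(k+1)^2\e^{2A}\leq\e^{2\sigma}(k+1)^2\,\e^{\mathcal H(w)}.
\]
Now, $\log I-\mathcal H$ is subharmonic and bounded above on the open strip with $\Sigma$ removed. By the Phragm\'en--Lindel\"of principle, $I\e^{-\mathcal H}$ is everywhere bounded by the right-hand side of \eqref{eq:rec}. Its supremum over the imaginary axis is $m_k^2$, which proves the claim.

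Let $\lambda:=\max_km_k/(k+1)$ and suppose that $\lambda>\e^\sigma$. Then, the maximum is attained at some $k\geq1$, and \eqref{eq:rec} yields $\lambda^2(k+1)^2\leq\lambda^2k(k+2)+1$. This means that $\lambda\leq1$, a contradiction. Therefore, $\lambda\leq\e^\sigma<5$, and the proposition follows by taking $\eta=0$ in the definition of $m_k$.
\end{proof}

In the next two proofs, $\eps$ is any positive number with $\eps\geq c\mis$; the statements follow by passing to the infimum. For $\ell\in V_\delta$, we put $r(\ell):=y(\ell)/x(\ell)$. If $\ell,k\in V_\delta$, then
\begin{equation}\label{eq:ratio}
\lvert r(k)-r(\ell)\rvert\leq\frac{\lvert W(\ell,k)\rvert}{\delta^2},\qquad\big\lvert\lvert r(\ell)\rvert-1\big\rvert\leq\frac{\lvert X(\ell,\ell)\rvert}{\delta^2}\leq\frac\eps{\delta^2}.
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:main}, item i]
Let $x,y$ be as in the definition of $\mathcal C_\phi(s,\delta)$ and let $F:=\max\{\eps,(n_1^2+\dots+n_G^2)^{1/2}\}$. We first bound all $n_k$ in terms of $F$ and then use proposition \ref{prop:extra} to bound $F$ in terms of itself.

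For $\ell\in\mathbb Z$, let $\ell^-\leq\ell$ be the largest integer with $\lvert x(\ell^-)\rvert\geq\delta$. Extend $r$ by $r(\ell):=r(\ell^-)$ and put $g:=y-rx$, so that $g(\ell)=W(\ell^-,\ell)/x(\ell^-)$. Consecutive elements of $V_\delta$ are at most $G$ apart. Thus,
\[
\lVert g\rVert_2\leq F/\delta,\qquad\lVert r(\cdot+1)-r\rVert_2\leq F/\delta^2.
\]
From $\lVert x\rVert_\infty\leq1$ and
\[
W(\ell,\ell+k)=x(\ell)x(\ell+k)\big(r(\ell+k)-r(\ell)\big)+x(\ell)g(\ell+k)-x(\ell+k)g(\ell),
\]
we obtain $n_k\leq3kF/\delta^2$, for all $k\geq1$. Define $A>0$ by $\e^A\eps=3DF/\delta^2$. As $D+k\leq D(k+1)$, proposition \ref{prop:extra} applies. Together with \eqref{eq:rows}, it shows that $F\leq5\sqrt G(s+1)\e^{h_A(\tau)}\eps$. Inserting this into the definition of $A$ gives
\[
A-h_A(\tau)\leq\mu+\log\big(15G^{5/2}\big).
\]
By lemma \ref{lem:Psi}, it follows that $A\leq\Psi(\tau,\mu)+CR$.

Finally, pick $\ell_0\in V_\delta$ and a unimodular $\omega$ closest to $r(\ell_0)$. By the Cauchy--Schwarz inequality and \eqref{eq:ratio}, we have $\lVert r-\omega\rVert_\infty\leq(\sqrt L+1)F/\delta^2$. Therefore,
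\[
\lVert y-\omega x\rVert_2\leq\lVert g\rVert_2+\sqrt L\,\lVert r-\omega\rVert_\infty\leq3LF/\delta^2\leq L\e^A\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:semi}]
We begin by propagating phase along shortest paths, as in \cite{AW}. Let
\[
E^2:=\eps^2+\sum_{\ell\in V_\delta}\sum_{k=1}^s\lvert W(\ell,\ell+D+k)\rvert^2.
\]
Fix a point $\ell_0$ of an island and a unimodular $\omega$ closest to $r(\ell_0)$. Join $\ell_0$ to any point $\ell$ of the same island by a shortest path $\ell_0,\dots,\ell_m=\ell$. Its vertices of even index have mutual cyclic distances at least $G+1$, so $m+1\leq2L/(G+1)$. By \eqref{eq:det} and \eqref{eq:rows}, the edges of length at most $D$ contribute at most $\eps^2$ to $\sum_i\lvert W(\ell_i,\ell_{i+1})\rvert^2$. The whole sum is thus at most $E^2$, and \eqref{eq:ratio} gives
\[
\lvert r(\ell)-\omega\rvert\leq(\sqrt m+1)\frac E{\delta^2}\leq2\sqrt{\frac L{G+1}}\,\frac E{\delta^2}.
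\]
Multiplying by $\lvert x(\ell)\rvert$ and summing the squares over all islands, we find that
\begin{equation}\label{eq:prop}
d_{s,\delta}(x,y)\leq2\,\Gamma\,(s+1)^{-3/2}E.
\end{equation}

We have $n_k\leq2\lVert y\rVert_2$ for all $k$. So proposition \ref{prop:extra} applies with $\e^A\eps=\eps+2\lVert y\rVert_2$ and gives $E\leq5(s+1)^{3/2}\e^{h_A(\tau)}\eps$. Since $2\tau/\pi=4Bs/L$, inequality \eqref{eq:holder} follows from item iii.\ of lemma \ref{lem:Psi}.

To prove \eqref{eq:lip}, we may assume that $s\geq1$. We will pass around each gap in the complex plane. Bernstein's inequality gives $\sup_{\mathbb R}\lvert x\rvert\leq1+\frac\sigma2\sup_{\mathbb R}\lvert x\rvert$, whence $\lvert x(z)\rvert\leq5\e^{\sigma\lvert\im z\rvert}$. Fix $\ell\in V_\delta$. The function $v:=\log(5\e^{4\tau}/\lvert x\rvert)$ is non-negative and superharmonic on the disc $\lvert z-\ell\rvert\leq4s$, and
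\[
v(\ell)\leq\kappa:=\log5+4\tau+\mu/2.
\]
By the Poisson--Jensen formula, $v$ is the sum of a non-negative harmonic function and of the Green's functions with poles at the zeroes of $x$. Evaluating at $\ell$ shows that there are at most $C\kappa$ zeroes $z_i$ with $\lvert z_i-\ell\rvert<3s$. Their Green's functions are bounded by $\log(8s/\lvert z-z_i\rvert)$. By Harnack's inequality, the remaining terms add up to at most $5\kappa$ on $\lvert z-\ell\rvert\leq2s$. On the circle $\lvert z-\ell\rvert=s$, we thus have
\[
v^*(z):=\max_{0\leq j\leq s}v(z+j)\leq5\kappa+\sum_i\log\frac{8s}{\lvert\im(z-z_i)\rvert}.
\]
The mean of $t\mapsto\log\lvert\sin t-u\rvert$ is at least $-\log2$, for every real $u$. So the mean of $v^*$ over the circle is at most $C\kappa$.

Let $U(\ell)$ be the maximum of $\lvert W(z,z+1)\rvert$ and $\lvert W(z,z+D)\rvert$ over $\lvert z-\ell\rvert\leq2s$. For $1\leq k\leq s$, telescoping the differences of $y/x$ gives
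\[
\frac{W(z,z+D+k)}{x(z)x(z+D+k)}=\sum_{j=0}^{k-1}\frac{W(z+j,z+j+1)}{x(z+j)x(z+j+1)}+\frac{W(z+k,z+k+D)}{x(z+k)x(z+k+D)}.
\]
Hence, $\lvert W(z,z+D+k)\rvert\leq(s+1)\e^{2v^*(z)}U(\ell)$ almost everywhere on the circle. As the logarithm of the left-hand side is subharmonic, we obtain $\lvert W(\ell,\ell+D+k)\rvert\leq(s+1)\e^{C\kappa}U(\ell)$. Finally, the mean value inequality on discs of radius $s$ and \eqref{eq:growth} yield
\[
\sum_{\ell=0}^{L-1}U(\ell)^2\leq\frac Cs\int_{-3s}^{3s}\big(N_1(2\eta)^2+N_D(2\eta)^2\big)\dd\eta\leq C\e^{12\tau}\eps^2.
\]
So $E\leq C(s+1)^{3/2}\e^{C(\tau+\mu)}\eps$, and \eqref{eq:lip} follows from \eqref{eq:prop}.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:example}]
We construct a bandlimited plateau whose flanks follow the profile $h_{A/2}$ on a logarithmic scale. The signal $x$ will be a train of such plateaus, and $y$ will be the same train with slowly rotating phases.

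\emph{Step 1: the parameters.} By assumption, $P_*:=\max\{8A^2,2\sigma D\}\leq\pi B$. Put
\[
J:=\lfloor2\pi B/P_*\rfloor\geq2,\qquad P:=\frac{2\pi B}J,\qquad P_0:=P-\sigma D,\qquad a:=\frac A2,\qquad\gamma:=\frac{4A}P.
\]
Then, $P_*\leq P\leq2P_*$. It follows that $\log P\leq C\rho$, $P_0\geq P/2\geq4A$ and $4/P\leq\gamma\leq1/(2A)$.

\emph{Step 2: the plateau.} Let $u_a$ be the harmonic extension of $h_a$ from lemma \ref{lem:comparison} and set $\psi:=u_a-u_a(\cdot-P_0)$. On the real line, $\psi$ takes values in $[0,A]$, is symmetric about $P_0/2$, and equals $a+h_a$ on $(-\infty,P_0/2]$. In particular, $\psi=A$ on $[a,P_0-a]$. One of $\lvert\xi\rvert$ and $\lvert\xi-P_0\rvert$ is always at least $P_0/2$. So the lemma gives
\[
\lvert\partial_\eta\psi(\xi+\ii0)\rvert\leq1+A/P_0\leq1+\gamma/2,\qquad\mbox{for almost all }\xi.
\]
Consider the continuous function
\[
\Phi(\xi+\ii\eta):=\tfrac12\Big(\big(1-\tfrac\gamma4\big)\lvert\eta\rvert+(1-\gamma)\psi(\xi+\ii\lvert\eta\rvert)\Big).
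\]
It is harmonic off the real line. Its distributional Laplacian, divided by $2\pi$, is the measure on $\mathbb R$ with density $\frac1\pi\partial_\eta\Phi(\xi+\ii0)$. Since $(1-\gamma)(1+\gamma/2)\leq1-\gamma/2$, this density lies between $\gamma/(8\pi)\geq1/(2\pi P)$ and $1/\pi$. Let $p$ be the entire function which lemma \ref{lem:atom} associates with $\Phi$, and put
\[
b(\zeta):=b_0\,p(\zeta+\ii)\,\overline{p(\overline\zeta+\ii)}\,\Big(\frac{\sin(\zeta/(4P))}{\zeta/(4P)}\Big)^4,\qquad b_0>0.
\]
As $\psi$ is bounded, $b$ has exponential type at most $1-\gamma/4+1/P\leq1$. For real $\xi$, we have $\lvert\psi(\xi+\ii)-\psi(\xi)\rvert\leq2$ and $\gamma\psi(\xi)\leq1/2$. Thus, $\log\lvert p(\xi+\ii)\rvert^2$ differs from $\psi(\xi)$ by at most $C\rho$. We can therefore choose $b_0$ in such a way that
\begin{align}
0\leq b(\xi)&\leq\e^{\psi(\xi)-A}\,w(\xi),&&\mbox{for }\xi\in\mathbb R,\label{eq:bup}\\
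b(\xi)&\geq\e^{\psi(\xi)-A-C\rho},&&\mbox{for }\lvert\xi\rvert\leq2P,\label{eq:blow}
\end{align}
where $w(\xi):=\frac14(1+\lvert\xi\rvert/P)^{-4}$.

\emph{Step 3: the signals.} Define
\[
x(\ell):=\sum_{j\in\mathbb Z}b(\sigma\ell-jP),\qquad y(\ell):=\sum_{j\in\mathbb Z}\e^{2\pi\ii j/J}\,b(\sigma\ell-jP).
\]
Both sequences are $L$-periodic because $\sigma L=JP$. By the Paley--Wiener theorem and the Poisson summation formula, they are $B$-bandlimited. By \eqref{eq:bup}, we have $\lvert y\rvert\leq x\leq1$.

\emph{Step 4: the gaps.} On the interval $Y:=\big[\frac{\tau-\sigma}2,P_0-\frac{\tau-\sigma}2\big]\subset[-2P,2P]$, we have
\[
\psi-A\geq\tfrac12\big(h_A(\tau-\sigma)-A\big)\geq\tfrac12\big(h_A(\tau)-A\big)-C\rho.
\]
Here, we used that $h_A'$ is even and non-increasing on $(0,\infty)$, so that $h_A(\tau)-h_A(\tau-\sigma)\leq2h_A(1)\leq C\rho$. If $C_1$ is large enough, then \eqref{eq:blow} shows that $x(\ell)\geq\delta$ whenever $\sigma\ell\in Y+P\mathbb Z$. Every translate of $Y$ contains a point of $\sigma\mathbb Z$. Consecutive translates are separated by open intervals of length $\sigma(\Delta+s)$, which contain at most $\Delta+s$ such points. Hence, no $\delta$-gap is longer than $\Delta+s$.

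\emph{Step 5: the distance.} For $0\leq j<J$, the interval $jP+[a,P_0-a]\subset jP+Y$ has length at least $3P/8>\sigma$. So it contains at least $3P/(16\sigma)=3L/(16J)$ points $\sigma\ell$. At these points, $b\geq0$ and \eqref{eq:blow} imply that
\[
\re\big(x(\ell)-\e^{\ii\alpha}y(\ell)\big)\geq\big(1-\cos(\alpha+2\pi j/J)\big)\,\e^{-C\rho}.
\]
As $J\geq2$, the numbers $1-\cos(\alpha+2\pi j/J)$ have mean one, and their squares add up to at least $J$. Thus, $\lVert x-\e^{\ii\alpha}y\rVert_{\ell^2(V_\delta)}\geq\sqrt L\e^{-C\rho}$, for every $\alpha$.

\emph{Step 6: the measurements.} Let $\lvert\ell-\ell'\rvert\leq D$, $\xi:=\sigma\ell$ and $\xi':=\sigma\ell'$. If $j<j'$, then $\xi'-j'P\leq\xi-jP-P_0$. As $h_a$ is non-decreasing and $\lvert h_a\rvert\leq a$, this gives
\[
\psi(\xi-jP)+\psi(\xi'-j'P)\leq\big(a-h_a(\xi-jP-P_0)\big)+\big(h_a(\xi'-j'P)+a\big)\leq A.
\]
By symmetry, the same bound holds for $j>j'$. Using \eqref{eq:bup}, we obtain
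\begin{align*}
\lvert X(\ell,\ell')\rvert&=\Big\lvert\sum_{j\neq j'}\big(1-\e^{2\pi\ii(j-j')/J}\big)\,b(\xi-jP)\,b(\xi'-j'P)\Big\rvert\\
&\leq\frac{2\pi\e^{-A}}J\sum_{j,j'}\lvert j-j'\rvert\,w(\xi-jP)\,w(\xi'-j'P)\leq\frac{C\e^{-A}}J,
\end{align*}
where the last sum is bounded because $\lvert\xi-\xi'\rvert\leq P/2$. The ambiguity function of a short window is bounded by $L^{-1/2}$ and vanishes at all lags other than $-D,\dots,D$. So \eqref{eq:planch} yields
\[
\mis\leq\frac{C\sqrt D\,\e^{-A}}J\leq\frac{\e^{-A+C\rho}}B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}, item ii]
By lemma \ref{lem:Psi}, we have $\Psi(\tau,\mu)\leq C(\tau+\mu)$. As $\tau\leq2s$, there is an absolute constant $C_2$ such that $C_1\log(\Psi(\tau,\mu)+\Delta+2)\leq C_2\Lambda$. Put $A:=\Psi(\tau,\mu-C_2\Lambda)$. If the constant in the theorem is large enough, then $A\geq\tau+1$ and $3A^2\leq B$. In addition, $A-h_A(\tau)+C_1\rho\leq\mu$. Proposition \ref{prop:example} thus gives
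\[
\mathcal C_\phi(s,\delta)\geq B\sqrt L\,\e^{A-2C_2\Lambda},
\]
and $A\geq\Psi(\tau,\mu)-CR$ by item ii.\ of lemma \ref{lem:Psi}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:base}]
Let $s\to\infty$ and $A:=\tau/\sin(\pi\theta/2)$, and choose $L$ of order $s^2$ with $3A^2\leq B$. Apply proposition \ref{prop:example} with $\mu=A-h_A(\tau)+C_1\rho$ and the window of example \ref{ex:window}. The signal $x$ has a single island, and
\[
d_{s,\delta}(x,y)\geq s^{-\mathcal O(1)},\qquad\Gamma\,\eps^{1-\theta}\big(\eps+2\lVert y\rVert_2\big)^\theta\leq s^{\mathcal O(1)}\,\e^{\theta A-h_A(\tau)}.
\]
By the equality case in lemma \ref{lem:Psi}, we have $\e^{h_A(\tau)-\theta A}=(\cot\frac{\pi\theta}4)^{4Bs/L}$. A smaller base would therefore violate \eqref{eq:holder} by a factor exponential in $s$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:critical}]
Item i.\ says that $\tau=\mathcal O(\log L)$, so it implies item ii.\ by \eqref{eq:lip}. Conversely, suppose that $\tau/\log L\to\infty$ along a subsequence. As $B\geq\log^3L$, we can choose $s'\leq s$ such that $A:=\sigma s'$ satisfies $3A^2\leq B$ and $A/\log L\to\infty$. We have $A-h_A(\sigma s')=0$ and $\rho\leq\log L$, for large $L$. So proposition \ref{prop:example} applies with $s'$ in place of $s$ and with $\delta=L^{-C_1}$. The resulting signal $x$ has a single island, and
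\[
d_{s,\delta}(x,y)\geq L^{-C_1},\qquad\mis\leq L^{C_1}\e^{-A}.
\]
Hence, item ii.\ fails for $\beta=C_1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:band}]
Equation \eqref{eq:planch} and lemma \ref{lem:data} do not use that $4B<L$. Let $4B<L+2\Delta+2$ and $M_\phi[x]=M_\phi[y]$. Then, $\lvert x\rvert=\lvert y\rvert$ on the integers, and $W(\ell,\ell+k)=0$, for $1\leq k\leq D$. We may assume that $x\neq0$. If $x$ has at most one maximal run of $D$ or more zeroes, then $y/x$ is constant on the support of $x$ and we are done.

Otherwise, there are at least $2\Delta$ indices $\ell$ such that $x$ and $y$ vanish at both $\ell$ and $\ell+1$. The function $z\mapsto W(z,z+1)$ vanishes at all integers and at least doubly at these indices. It thus has at least $L+2\Delta>4B-2$ zeroes per period. On the other hand, it is a trigonometric polynomial of degree at most $2B-1$ because its coefficients at the frequencies $\pm2B$ cancel. So it vanishes identically, and the meromorphic function $y/x$ has period one. If $\omega$ is one of its finite values, then $y-\omega x$ has at least $L>2B$ zeroes per period. Therefore, $y=\omega x$ and $\lvert\omega\rvert=1$.

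Now, let $4B\geq L+2D$. Since $2(L-2B)\leq L-2D$, we can split the indices into two arcs $Y_1,Y_2$ with at least $L-2B$ elements each and two runs of $D$ indices which separate them. The signals
\[
x_i(\ell):=\e^{-2\pi\ii B\ell/L}\prod_{j\notin Y_i}\big(\e^{2\pi\ii\ell/L}-\e^{2\pi\ii j/L}\big),\qquad i=1,2,
\]
are $B$-bandlimited and have support exactly $Y_i$. No translate of a short window meets both arcs. Hence, $x_1+x_2$ and $x_1-x_2$ have the same measurements, but they do not agree up to global phase.
\end{proof}

\appendix
\section{Two lemmas from potential theory}

\begin{lemma}[The comparison function]\label{lem:comparison}
Let $A>0$. The function $h_A$ has a continuous extension $u_A$ to the closed upper half-plane which is harmonic in the interior and satisfies
\[
\lvert u_A\rvert\leq A,\qquad\lvert\partial_\eta u_A\rvert\leq1,\qquad\lvert\partial_\eta u_A(\xi+\ii0)\rvert\leq\min\{1,A/\lvert\xi\rvert\},\quad\xi\neq0.
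\]
Moreover, $H(\xi+\ii\eta):=\lvert\eta\rvert+u_A(\xi+\ii\lvert\eta\rvert)$ is harmonic on $\{\xi>0\}\setminus[A,\infty)$ and satisfies $H\geq\lvert\eta\rvert$, for $\xi\geq0$.
\end{lemma}
\begin{proof}
If $\im\zeta>0$, then $\ii A/\zeta$ lies in the right half-plane. So the principal branch of $q(\zeta):=\frac2\pi\arsinh(\ii A/\zeta)$ is holomorphic, with $\re q>0$ and $\lvert\im q\rvert<1$. It is real on the imaginary axis, tends to zero at infinity and has a logarithmic singularity at the origin. It extends continuously to real $\xi\neq0$, where
\[
q(\xi)=h_A'(\xi)+\frac{2\ii}\pi\operatorname{sgn}(\xi)\arcsin\min\{1,A/\lvert\xi\rvert\}.
\]
Define $u_A(\zeta):=\re\int_0^\zeta q$. Then, $u_A=h_A$ on $\mathbb R$ and $\partial_\eta u_A=-\im q$, which gives the bounds on the derivative. On every horizontal line, $u_A$ is non-decreasing, vanishes at $\xi=0$ and tends to $\pm A$ as $\xi\to\pm\infty$. Hence, $\lvert u_A\rvert\leq A$, and $u_A\geq0$ for $\xi\geq0$. Finally, the normal derivative of $\eta+u_A$ vanishes on $(0,A)$. So $H$ is harmonic across this interval by the reflection principle.
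\end{proof}

\begin{lemma}[Atomisation]\label{lem:atom}
Let $Z\geq2$ and let $\Phi$ be a continuous subharmonic function on $\mathbb C$ whose Riesz measure $\nu$ is carried by $\mathbb R$ and has a density between $1/Z$ and $1$. Then, there is an entire function $p$ such that $\log\lvert p\rvert\leq\Phi+C\log Z$ on $\mathbb C$ and $\log\lvert p\rvert\geq\Phi-C\log Z$ on $\{\lvert\im z\rvert\geq1\}$.
\end{lemma}
\begin{proof}
Partition $\mathbb R$ into intervals $Y_j$ with $\nu(Y_j)=1$. Their lengths lie in $[1,Z]$. Let $\xi_j:=\int_{Y_j}u\dd\nu(u)$ and
\[
f_j(z):=\log\lvert z-\xi_j\rvert-\int_{Y_j}\log\lvert z-u\rvert\dd\nu(u).
\]
If $Y_j$ has distance $t_j\geq Z$ from $\re z$, then Taylor's formula and the choice of $\xi_j$ give $\lvert f_j(z)\rvert\leq\lvert Y_j\rvert^2/(2t_j^2)$. These terms add up to at most $CZ\int_Z^\infty u^{-2}\dd u=C$. The same estimate shows that the tails of $\sum_jf_j$ converge locally uniformly. So $\Phi+\sum_jf_j$ has Riesz measure equal to the sum of the unit masses at the points $\xi_j$. By the Weierstrass theorem and Weyl's lemma, it equals $\log\lvert p\rvert$ for an entire function $p$.

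The remaining intervals lie within distance $2Z$ of $\re z$. If we replace $\log$ by $\log^+$ in the corresponding terms $f_j(z)$, then their moduli add up to at most the total variation of $u\mapsto\log^+\lvert z-u\rvert$ on this range, which is at most $2\log(1+2Z)$. For $\lvert\im z\rvert\geq1$, the replacement changes nothing. For other $z$, undoing it increases the sum by at most $\int\log^+(1/\lvert z-u\rvert)\dd\nu(u)\leq2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin. Stable phase retrieval in infinite dimensions. \emph{Found. Comput. Math.} 19, 2019.

\bibitem{AW} R.~Alaifari and M.~Wellershoff. Stability estimates for phase retrieval from discrete Gabor measurements. \emph{J. Fourier Anal. Appl.} 27, 2021. arXiv:1901.05296.

\bibitem{AW2} R.~Alaifari and M.~Wellershoff. Uniqueness of STFT phase retrieval for bandlimited functions. \emph{Appl. Comput. Harmon. Anal.} 50, 2021. arXiv:2006.10579.

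\bibitem{Bar} D.~Bartusel. Injectivity conditions for STFT phase retrieval on $\mathbb Z$, $\mathbb Z_d$ and $\mathbb R^d$. \emph{J. Fourier Anal. Appl.} 29, 2023.

\bibitem{Bar2} D.~Bartusel. Uncertainty principles as a tool for STFT phase retrieval. arXiv:2605.31507, 2026.

\bibitem{BH} B.~G.~Bodmann and N.~Hammen. Algorithms and error bounds for noisy phase retrieval with low-redundancy frames. \emph{Appl. Comput. Harmon. Anal.} 43, 2017. arXiv:1412.6678.

\bibitem{CCD} J.~Cahill, P.~G.~Casazza and I.~Daubechies. Phase retrieval in infinite-dimensional Hilbert spaces. \emph{Trans. Amer. Math. Soc. Ser. B} 3, 2016.

\bibitem{CDDL} C.~Cheng, I.~Daubechies, N.~Dym and J.~Lu. Stable phase retrieval from locally stable and conditionally connected measurements. \emph{Appl. Comput. Harmon. Anal.} 55, 2021. arXiv:2006.11709.

\bibitem{GL} P.~Grohs and L.~Liehr. Stable Gabor phase retrieval in Gaussian shift-invariant spaces via biorthogonality. arXiv:2109.02494, 2021.

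\bibitem{GR} P.~Grohs and M.~Rathmair. Stable Gabor phase retrieval and spectral clustering. \emph{Comm. Pure Appl. Math.} 72, 2019.

\bibitem{IMP} M.~A.~Iwen, S.~Merhi and M.~Perlmutter. Lower Lipschitz bounds for phase retrieval from locally supported measurements. \emph{Appl. Comput. Harmon. Anal.} 47, 2019. arXiv:1806.08262.

\bibitem{KNV} A.~Kiselev, F.~Nazarov and A.~Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. \emph{Invent. Math.} 167, 2007.

\bibitem{KNS} A.~Kuniba, T.~Nakanishi and J.~Suzuki. T-systems and Y-systems in integrable systems. \emph{J. Phys. A} 44, 2011.

\bibitem{LS} Yu.~I.~Lyubarskii and K.~Seip. Weighted Paley--Wiener spaces. \emph{J. Amer. Math. Soc.} 15, 2002.

\end{thebibliography}
\end{document}
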